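# Scaling Laws of Online Leader Selection for Second-Order Formations on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how fast a formation can converge when the identity of its single leader is the only decision variable. We consider $N$ double integrators with relative position and velocity feedback on a fixed, connected, undirected graph of bounded degree. The gains and the selection period are fixed, and the leader adopts the commanded velocity instantly. Every constant leader needs time $\Omega(N)$ to halve the worst-case error energy, and $\Omega(N^2)$ on a line. We prove that a changing leader achieves $O(N)$ on every such graph, and we give a finer spectral bound. On expanders the optimal time is $\Theta(\sqrt N)$, attained by two neighbors taking turns. On every vertex-transitive graph of diameter $D$, the optimal mean-square halving time of randomized, state-independent schedules is
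$$\sqrt N+D+\min\{D^2,N^{2/3}\}$$
up to logarithmic factors. If $D=O(N^{1/3})$, this law is exact up to constants, even when the selection may use the full state.

## I. Introduction

Migrating birds and racing cyclists take turns at the front of their group. Engineered formations usually do not: one agent receives the motion command for the whole mission, and the others follow it through local interactions.

This arrangement scales badly. Its convergence rate is set by the smallest eigenvalue of a grounded Laplacian, which is $O(1/N)$ on every graph of bounded degree [1], [2] and $O(1/N^2)$ in a platoon [3]. A careful choice of the leader, as in [4], cannot remove these limits. Known remedies change the control law, for instance through asymmetric gains [5] or a momentum term tuned to the group size [6].

Franchi and Robuffo Giordano [7] proposed to keep the law and to change the leader online. They gave a greedy rule for first-order agents, showed its benefit in simulation, and raised the second-order case. With Michieletto they later gave an error metric and a distributed rule for second-order agents [8]. Rapid movement of a single pinned node has also been studied in synchronization [9]. To our knowledge, none of these works determines how the best achievable convergence time grows with $N$.

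We address this question for the standard second-order law with relative feedback. We assume a fixed, connected, undirected graph of bounded degree, fixed gains, and a fixed selection period. The contributions are the following.

1. On every such graph, a random rule and a greedy rule halve the error energy in time $O(N)$, the former in expectation. They also satisfy a spectral bound that can be polynomially smaller (Theorem 1). Both may pass the leadership to any agent.
2. On expanders, two neighbors that alternate periodically achieve $O(\sqrt N)$, and no rule does better (Theorem 2 and Corollary 1).
3. On vertex-transitive graphs, we determine the optimal time of state-independent schedules up to logarithmic factors. When the diameter is $O(N^{1/3})$, we determine it up to constants for all rules (Theorem 4).

The mechanism is mechanical. A leader acts as a clamp on a network of masses and springs. A slow collective motion, which is hardly damped, stretches the springs near the clamp. When the leadership moves, this energy is released into fast local motions, which are strongly damped. The principle is known in structural engineering as prestress accumulation-release [10]. Our contribution is its analysis on large networks, together with the lower bounds.

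Section II presents the model. Section III analyzes one tenure of a leader and derives the general rule. Section IV treats two alternating leaders. Section V proves the main lower bound, Section VI derives the scaling laws, and Section VII concludes.

## II. Modeling Of Second-Order Formation Maintenance And Collective Tracking

Let $\mathcal G$ be a fixed, connected, undirected graph on $N$ agents, with neighbor sets $\mathcal N_i$ of size at most $\Delta$. The agents must reach the shape defined by positions $d_i$ and track a constant velocity $u_r$. With leader $l$, their positions obey
$$\dot p_l=u_r,\qquad \ddot p_i=-\sum_{j\in\mathcal N_i}\Big[k_p\big((p_i-p_j)-(d_i-d_j)\big)+k_v(\dot p_i-\dot p_j)\Big]\quad(i\ne l).\tag{1}$$
The leader can be changed at multiples of a period $T>0$. A *schedule* is a sequence of leaders, and a *tenure* is an interval with a constant leader. A newly elected leader resets its velocity to $u_r$. At an election time, states denote the values just before the reset.

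**Remark 1.** With a constant leader, (1) is the usual second-order leader-follower system [1]. It can also be run on the velocity-controlled agents of [7]: each agent moves at its estimate of $u_r$, and the formation feedback enters the estimator. The reset is then the one used in [7].

Throughout, $c,C>0$ denote constants depending only on $k_p,k_v,T,\Delta$, unless stated otherwise. The symbol $\asymp$ means equality up to such constants, and $N$ is assumed to exceed such a constant. We take scalar positions. In higher dimension the quadratic inequalities behind our upper bounds add over the coordinates, and the lower bounds use a single coordinate.

Put $x_i=p_i-d_i-u_rt$ and $v=\dot x$, and multiply $t$, $T$ and $x$ by $k_p/k_v$. Let $L$ be the Laplacian of $\mathcal G$ multiplied by $\kappa=k_v^2/k_p$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le\Lambda:=2\kappa\Delta$. Then (1) becomes
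$$\dot x=v,\qquad v_l=0,\qquad \dot v_i=-(L(x+v))_i\quad(i\ne l).$$
The error state is $z=(q,v)$ with $q=L^{1/2}x$. Its *energy* $\|z\|^2$ is the sum of the formation and tracking errors. Between elections
$$\tfrac{d}{dt}\|z\|^2=-2v^TLv,\tag{2}$$
and electing $l$ subtracts $v_l^2$. Thus the energy never increases under any schedule.

Let $P=\mathbf 1^Tv$ be the total momentum and $b_l=(0,e_l)$. Including the resets, the dynamics can be written as
$$dz=Az\,dt+b_l\,dP,\qquad A=\begin{pmatrix}0&L^{1/2}\\-L^{1/2}&-L\end{pmatrix}.\tag{3}$$
The leaderless flow $S(t)=e^{tA}$ is a contraction.

We compare three *halving times*. Each is the least $t\in T\mathbb N$ with the stated property.

- $\tau_{\rm fix}$: some constant leader gives $\|z(t)\|^2\le\frac12\|z(0)\|^2$ for all $z(0)$.
- $\tau_{\rm blind}$: some random schedule, independent of the state, gives $\mathbb E\|z(t)\|^2\le\frac12\|z(0)\|^2$ for all $z(0)$.
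- $\tau_{\rm opt}$: for each $z(0)$, some schedule gives $\|z(t)\|^2\le\frac12\|z(0)\|^2$.

Clearly $\tau_{\rm opt}\le\tau_{\rm blind}\le\tau_{\rm fix}$. A lower bound on $\tau_{\rm opt}$ applies to every selection rule, including centralized state feedback.

Let $M_l$ be $L$ without row and column $l$. Denote its eigenvalues by $0<\mu_1\le\dots\le\mu_{N-1}$ and its orthonormal eigenvectors, extended by zero at $l$, by $\psi_k$. Put $\beta_k=\mathbf 1^T\psi_k$. During a tenure of $l$ we have $x-x_l\mathbf 1=\sum_k a_k\psi_k$, where
$$\ddot a_k=-\mu_k(a_k+\dot a_k),\qquad P=\sum_k\beta_k\dot a_k,\qquad (Lx)_l=-\sum_k\beta_k\mu_ka_k.\tag{4}$$
The numbers $\sqrt{\mu_k}\,a_k$ and $\dot a_k$, together with $v_l$, are orthonormal coordinates for $z$. Write $E_k=\dot a_k^2+\mu_ka_k^2$. Let $\phi_k(t)$ be the value of $\dot a_k(t)$ for the initial condition $a_k=0$, $\dot a_k=1$.

**Property 1.** *For every $l$ and all $t,\sigma>0$:*

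1. $\sum_k\beta_k^2\mu_k=L_{ll}$, $\ \mu_1\le\Lambda/(N-1)$, *and* $\mu_1\le\lambda_2\le\mu_2$;
2. $w_l(t):=1/[(I+t^2L)^{-1}]_{ll}=1+\sum_k\beta_k^2\dfrac{\mu_kt^2}{1+\mu_kt^2}$;
3. $\sum_k\beta_k^2\min\{1,\mu_k^2/\sigma^4\}\le C\,[(\sigma^2I+L)^{-2}]_{ll}$;
4. $1/\mu_1\le NL^+_{ll}+1/\lambda_2$, *where $L^+$ is the pseudoinverse.*

*Proof.* Item 1 follows from $\mathbf 1^TM_l\mathbf 1=L_{ll}$, $\sum_k\beta_k^2=N-1$, and Cauchy interlacing.

The number $w_l(t)$ is the minimum of $y^T(I+t^2L)y$ subject to $y_l=1$. With $y_k=\psi_k^Ty$, the objective is $1+\sum_k[y_k^2+t^2\mu_k(\beta_k-y_k)^2]$. It is minimized at $y_k=\beta_k\mu_kt^2/(1+\mu_kt^2)$, which gives item 2.

For $t=1/\sigma$, the minimizer is also $\sigma^2w_l(t)(\sigma^2I+L)^{-1}e_l$, and $\sigma^2w_l(t)\le\sigma^2+\Lambda$. Comparing norms gives item 3 for $\sigma\le1$. For $\sigma>1$ the left side is at most $\Lambda^2/\sigma^4$, which suffices.

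Finally, write $\psi_1=\bar\psi\mathbf 1+\psi^\perp$ with $\psi^\perp\perp\mathbf 1$. Then $\|\psi^\perp\|^2\le\mu_1/\lambda_2$ and $\bar\psi^2=(\psi^\perp_l)^2\le L^+_{ll}\mu_1$. Item 4 follows from $\|\psi_1\|=1$. ∎

**Property 2.** *During a tenure, $E_k(t)\ge e^{-2\mu_kt}E_k(0)$. If $t\ge\mu_k^{-1/2}$, then also $E_k(t)\le e^{-c\mu_kt}E_k(0)$.*

*Proof.* The first claim follows from $\dot E_k=-2\mu_k\dot a_k^2$. In the time variable $\sqrt{\mu_k}\,t$, the oscillator reads $a''+\sqrt{\mu_k}\,a'+a=0$. By compactness over $\mu_k\in[0,\Lambda]$, we have $\int_0^1a'^2\ge c\,(a'(0)^2+a(0)^2)$. Hence $E_k$ loses at least a fraction $c\sqrt{\mu_k}$ in each interval of length $\mu_k^{-1/2}$. ∎

**Proposition 1.** $\tau_{\rm fix}\ge c\,(N+\lambda_2^{-1})$ *and* $\tau_{\rm opt}\ge c\,(\sqrt N+\lambda_2^{-1/2})$.

*Proof.* For a constant leader, start in the mode $\psi_1$ and use Properties 1 and 2.

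For an arbitrary schedule, start from $z=(0,\mathbf 1)$. Since $\|z\|^2\ge P^2/N$, the momentum must fall from $N$ to $N/\sqrt2$. But $|\dot P|=|(L(x+v))_l|\le C\sqrt N$, and a reset changes $P$ by at most $\sqrt N$. So this takes time at least $c\sqrt N$.

Next, start from $z=(\xi,0)$, with $\xi$ a unit eigenvector for $\lambda_2$. Then $\xi^Tq$ must fall from $1$ to $1/\sqrt2$, and its speed is at most $\sqrt{\lambda_2}$. ∎

**Remark 2.** The first-order estimator of [7] needs time $\Omega(N)$ under every schedule. After a unit step of the command, the magnitudes of its errors stay in $[0,1]$. Their sum drops by at most $1$ per election, and at a bounded rate in between. The sublinear times below therefore depend on the coupling between position and velocity in (1).

## III. Effects Of A Leader Tenure And Associated Error Metric

For $0<s\le1$, let $\lambda_+(s)$ be the smallest eigenvalue of $L$ above $s^2$, or $\infty$ if there is none. Define
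$$\Xi(\mathcal G)=\frac1{\sqrt{\lambda_2}}+\inf_{0<s\le1}\Big\{\frac1{\lambda_+(s)}+\sum_{i=1}^N\frac{s}{s^2+\lambda_i}\Big\}.\tag{5}$$
The first term in braces is the time in which the modes of frequency above $s$ decay by themselves. The sum will bound the time in which the leaders drain the other modes.

Let $\Pi$ be the spectral projector of $L$ on $[0,s^2]$, acting on both components of $z$. Put $\Pi^\perp=I-\Pi$ and $\pi_l=\Pi_{ll}$.

Consider a tenure of $l$ that starts at time $0$ from $z$, and let $F(r)=P(r)-P(0)$ be the impulse it has delivered by time $r$. Integrating (3) by parts gives
$$z(r)=S(r)z+b_lF(r)+\int_0^rS(r-r')Ab_lF(r')\,dr'.\tag{6}$$
Put $g(r)=b_l^TS(r)z$. The constraint $b_l^Tz(r)=0$ is a Volterra convolution equation of the second kind for $F$, with right side $-g$. For $z=(0,-\mathbf 1)$ we have $g\equiv-1$, and by (4) the solution is
$$J_l(r)=1+\sum_k\beta_k^2\,(1-\phi_k(r)).$$
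The resolvent kernel is therefore $\dot J_l$, and for every $z$
$$F(r)=-g(r)-\int_0^r\dot J_l(r-r')\,g(r')\,dr'.\tag{7}$$

One may read $J_l(t)$ as the mass that $l$ brings to rest in time $t$. The next lemma assigns to each agent a tenure that makes this mass per unit time large.

**Lemma 1.** *There is a constant $s_0\in(0,1]$ with the following property. Let $s\le s_0$, let $h\in T\mathbb N$ satisfy $sh\le1$, and put $\mathcal L=1+\log(h/T)$. There are tenures $t_l\in T\mathbb N$, $t_l\le h$, such that, with $m_l=J_l(t_l)$ and $\Gamma(h)=\sum_lt_l/m_l$:*

1. $t_l/T\le m_l\le1/\pi_l$;
2. $0\le J_l(r)\le Cm_l$ *and* $|\dot J_l(r)|\le C\mathcal L\,m_l/t_l$ *for* $r\le t_l$;
3. $\Gamma(h)\le Ch\operatorname{tr}(I+h^2L)^{-1}$ *and* $\Gamma(T)\asymp N$. *Also* $\Gamma(h)\le C\,\Gamma(h+T)$ *whenever both are defined.*

*Proof.* We have $|\phi_k|\le1$ and $\dot\phi_k=-\mu_k(a_k+\phi_k)$, where $|a_k(r)|\le\min\{r,\mu_k^{-1/2}\}$. So, for $t\ge T$ and $r\le t$,
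$$|\dot\phi_k(r)|\le C\min\{\mu_kt,\sqrt{\mu_k}\},\qquad 1\le J_l(r)\le C_0\,w_l(t).\tag{8}$$
If $\sqrt{\mu_k}\,t\le c_1$ for a small constant $c_1\le1$, then $\phi_k\ge1/2$ on $[0,t]$. In that case $a_k(r)\ge r/2$, and
$$1-\phi_k(t)\ge\mu_kt^2/4.\tag{9}$$

We next show that $\pi_l\le C(s+1/N)$. The unit vector $y=\Pi e_l/\sqrt{\pi_l}$ has $y_l^2=\pi_l$ and $y^TLy\le s^2$. Among the $j=\min\{N,\lceil1/s\rceil\}$ vertices nearest to $l$, some $i$ has $y_i^2\le1/j$. Cauchy–Schwarz along a shortest path gives $(y_l-y_i)^2\le js^2/\kappa$, and the claim follows.

For small $s_0$ we can therefore define $h_l$ as the largest $t\in T\mathbb N$ with $t\le h$ and $C_0\pi_lw_l(t)\le1$. Let $t_l$ be the smallest maximizer of $J_l(t)/t$ over $t\in T\mathbb N$, $t\le h_l$. The maximum is $Z_l=m_l/t_l\ge1/T$. Item 1 follows from (8).

We claim that
$$\sum_{\mu_k\le\sigma^2}\beta_k^2\mu_k\le CZ_l\,\sigma\qquad(\sigma\ge1/h_l).\tag{10}$$
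If $\sigma\le c_1/T$, let $t$ be the largest multiple of $T$ not exceeding $c_1/\sigma$. By (9), the left side is at most $4J_l(t)/t^2\le4Z_l/t$. For larger $\sigma$, it is at most $L_{ll}\le CZ_l\sigma$.

Summing (10) over dyadic ranges of $\sqrt{\mu_k}$ gives, for $T\le t\le h_l$,
$$w_l(t)\le CZ_lt,\qquad \sum_k\beta_k^2\min\{\mu_kt,\sqrt{\mu_k}\}\le C\mathcal LZ_l.$$
Together with (8), this proves item 2 and shows that $Z_l\asymp\max_{T\le t\le h_l}w_l(t)/t$.

The function $w_l$ is increasing, $w_l(T)\asymp1$, and $w_l(2t)\le4w_l(t)$. These facts give the last two claims of item 3. For the first claim, note that $\pi_lw_l(h)\le1+s^2h^2\le2$. If $h_l<h$, then
$$w_l(h_l)\ge\tfrac14w_l(h_l+T)>\frac1{4C_0\pi_l}\ge\frac{w_l(h)}{8C_0}.$$
Hence $Z_l\ge c\,w_l(h)/h$ in all cases. Summing $1/Z_l$ over $l$ completes the proof. ∎

Let $K_l$ be the linear map that elects $l$ and runs the system for time $t_l$. For a quadratic form $X$, define its *drift*
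$$\mathcal DX(z)=\sum_l\frac{X(K_lz)-X(z)}{m_l}.$$
We now construct an error metric with negative drift. Its position-velocity cross terms are a standard device of hypocoercivity [11].

**Proposition 2.** *For each $c_0>0$ there are $\theta,c_2\in(0,1)$, depending only on $c_0,k_p,k_v,T,\Delta$, with the following property. In the setting of Lemma 1, write $\Gamma=\Gamma(h)$ and $\lambda_+=\lambda_+(s)$, and suppose that*
$$\mathcal L\,sh\le\theta,\qquad \mathcal L^3(h+1/\lambda_+)\le\theta\,\Gamma,\qquad \Gamma\sqrt{\lambda_2}\ge c_0.\tag{11}$$
*Then some quadratic form $V$ satisfies $\frac12\|z\|^2\le V(z)\le3\|z\|^2$ and $\mathcal DV(z)\le-c_2\|z\|^2$ for all $z$.*

*Proof.* The constants $C$ below may depend on $c_0$, but not on $\theta$. Quantities without a time argument refer to the start of the tenure.

*Step 1: the impulse.* Put $u_l=(\Pi v)_l$ and $g_l^\perp(r)=b_l^TS(r)\Pi^\perp z$. Define
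$$\alpha_l=\sum_{\substack{i,j\ge0\\ i+j\ge1}}\frac{h^{i+j}}{i!\,j!}\big|b_l^T(A^T)^iA^j\Pi z\big|,\qquad \gamma_l=\frac1{t_l}\int_0^{t_l}\big(|g_l^\perp|+|\dot g_l^\perp|\big),$$
and set $\epsilon_l=\mathcal L(\alpha_l+\gamma_l)$ and $\eta_l=|u_l|+\epsilon_l$.

Since $\|A\Pi\|\le2s$, the triangle inequality gives $\|\alpha\|\le Csh\|z\|$. Moreover,
$$\|\gamma\|^2\le2\int_0^h\frac{\sum_l\big(g_l^\perp(r)^2+\dot g_l^\perp(r)^2\big)}{\max\{r,T\}}\,dr\le C\mathcal L\|\Pi^\perp z\|^2.$$
Therefore
$$\|\epsilon\|^2\le C\theta^2\|z\|^2+C\mathcal L^3\|\Pi^\perp z\|^2,\qquad \|\Pi v\|^2\le\|\eta\|^2\le2\|\Pi v\|^2+2\|\epsilon\|^2.\tag{12}$$

On $[0,t_l]$ we have $|g-u_l|\le\alpha_l+|g_l^\perp|$ and $|g_l^\perp|\le(1+t_l)\gamma_l$. By (7) and Lemma 1,
$$|F(r)+u_lJ_l(r)|\le Cm_l\epsilon_l,\qquad |F(r)|\le Cm_l\eta_l.\tag{13}$$

*Step 2: the slow energy.* Apply $\Pi$ to (6), and recall that $\|\Pi b_l\|^2=\pi_l\le1/m_l$. The projected integral has norm at most $C\theta\sqrt{m_l}\,\eta_l$. Expanding the exponentials shows that its inner product with $S(r)\Pi z$ is at most $Cm_l\eta_l\alpha_l$ in absolute value. Hence
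$$\|\Pi z(r)\|^2\le\|\Pi z\|^2+2u_lF(r)+\frac{F(r)^2}{m_l}+Cm_l(\eta_l\alpha_l+\theta\eta_l^2).$$
At $r=t_l$, (13) gives $2u_lF+F^2/m_l\le m_l(C\epsilon_l^2-u_l^2)$. For small $\theta$ we conclude that
$$\mathcal D\|\Pi z\|^2\le-\tfrac12\|\Pi v\|^2+C\|\epsilon\|^2.\tag{14}$$
The same estimates give, for all $r\le t_l$,
$$\begin{gathered}\|\Pi z(r)\|^2\le\|\Pi z\|^2+Cm_l\eta_l^2,\qquad |(\Pi v(r))_l|\le C\eta_l,\\ \|\Pi z(r)-\Pi z\|^2\le C\theta^2\|z\|^2+Cm_l\eta_l^2.\end{gathered}\tag{15}$$

*Step 3: the cross terms.* Let $\Pi_0=\Pi-\mathbf 1\mathbf 1^T/N$. For $Q\in\{\Pi_0,\Pi^\perp\}$, put $Y_Q=(Qx)^Tv+\frac12\|Qq\|^2$. This is a quadratic form in $z$, because $Q\mathbf 1=0$. By (3),
$$dY_Q=\big(\|Qv\|^2-\|Qq\|^2\big)dt+(Qx)_l\,dP.\tag{16}$$
Over a tenure, the last term integrates to
$$(Qx)_lF(t_l)+\int_0^{t_l}\big(F(t_l)-F(r)\big)(Qv(r))_l\,dr.$$
Since $v_l(r)=0$, we have $(\Pi^\perp v(r))_l=-(\Pi v(r))_l$. Also $(\Pi_0v(r))_l=(\Pi v(r))_l-(P+F(r))/N$. Now use (13), (15), $1/N\le\pi_l\le1/m_l$, and $|P|/\sqrt N\le\|\eta\|$. They show that the last term of (16) contributes to $\mathcal DY_Q$ at most
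$$C\|\eta\|\,\|Qx\|+Ch\|\eta\|^2.\tag{17}$$

Take $Q=\Pi_0$. By (15), the coefficient of $dt$ in (16) is at most
$$2\|\Pi v\|^2-\tfrac12\|\Pi q\|^2+C\theta^2\|z\|^2+Cm_l\eta_l^2.$$
Moreover $\|\Pi_0x\|\le\Gamma\|\Pi q\|/c_0$ and $h\le\Gamma$. With (17) and Young's inequality,
$$\Gamma^{-1}\mathcal DY_{\Pi_0}\le-\tfrac14\|\Pi q\|^2+C\|\eta\|^2+C\theta^2\|z\|^2.\tag{18}$$

Take $Q=\Pi^\perp$. The coefficient of $dt$ equals $2\|\Pi^\perp v(r)\|^2-\|\Pi^\perp z(r)\|^2$. Let $W_l=\|z\|^2-\|K_lz\|^2\ge0$ and $W=\sum_lW_l/m_l$. By (2) and (15),
$$2\int_0^{t_l}\|\Pi^\perp v(r)\|^2dr\le\frac{W_l}{\lambda_+},\qquad \|\Pi^\perp z(r)\|^2\ge\|\Pi^\perp z\|^2-W_l-Cm_l\eta_l^2.$$
In (17) we use $C\|\eta\|\|\Pi^\perp x\|\le\frac\Gamma2\|\Pi^\perp z\|^2+C\|\eta\|^2/(\Gamma\lambda_+)$, where $1/(\Gamma\lambda_+)\le1\le h/T$. By (11),
$$\mathcal L^3\Gamma^{-1}\mathcal DY_{\Pi^\perp}\le-\tfrac12\mathcal L^3\|\Pi^\perp z\|^2+\theta W+C\theta\|\eta\|^2.\tag{19}$$

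*Step 4: the metric.* Set
$$V=\|z\|^2+\|\Pi z\|^2+\nu_0\Gamma^{-1}Y_{\Pi_0}+\nu_1\mathcal L^3\Gamma^{-1}Y_{\Pi^\perp}.$$
By (11), the last two terms together are at most $C(\nu_0+\nu_1\theta)\|z\|^2$ in absolute value. Suppose $\nu_0$ and $\nu_1\theta$ are small enough. Since $\mathcal D\|z\|^2=-W$, the bounds (12), (14), (18) and (19) give
$$\mathcal DV\le-\tfrac14\|\Pi v\|^2-\tfrac{\nu_0}4\|\Pi q\|^2-\big(\tfrac{\nu_1}2-C\big)\mathcal L^3\|\Pi^\perp z\|^2+C\theta^2\|z\|^2.$$
Choose first $\nu_0$ small, then $\nu_1$ large, and finally $\theta$ small. ∎

**Theorem 1.** *On every connected graph of maximum degree at most $\Delta$, one can choose $s$ and $h$ so that*
$$\Gamma\le C\min\{N,\ \Xi(\mathcal G)\log^3N\}$$
*and, with a suitable $\varrho=c/\Gamma$, each of the following rules gives $\mathbb E\|z(t)\|^2\le Ce^{-\varrho t}\|z(0)\|^2$.*

- *Random rule: whenever a tenure ends, elect $l$ with probability proportional to $1/m_l$, independently of the past, for a tenure $t_l$.*
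- *Greedy rule: whenever a tenure ends, elect a minimizer $l$ of $e^{\varrho t_l}V(K_lz)$, for a tenure $t_l$. Here the bound is deterministic.*

*In particular, $\tau_{\rm blind}\le C\min\{N,\Xi(\mathcal G)\log^3N\}$.*

*Proof.* Suppose first that (11) holds, and put $\varrho=c_2/(6\Gamma)$. Then $e^{\varrho t_l}-1\le2\varrho t_l$, and Proposition 2 gives
$$\sum_l\frac{e^{\varrho t_l}V(K_lz)-V(z)}{m_l}\le-c_2\|z\|^2+6\varrho\Gamma\|z\|^2=0.$$
Along election times, $e^{\varrho t}V(z(t))$ is thus a supermartingale under the random rule and is nonincreasing under the greedy rule. Stop it at the first election time in $[t-h,t]$. Since the energy is monotone and $\varrho h\le1$, the decay estimate follows.

It remains to satisfy (11). Every connected graph has $\lambda_2\ge c/N^2$, so $\Gamma(T)\sqrt{\lambda_2}\ge c_0$ for a constant $c_0\le1$. Fix this $c_0$ and the corresponding $\theta$. The choice $h=T$, $s=\min\{s_0,\theta/T\}$ satisfies (11) for large $N$, with $\Gamma\asymp N$.

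Put $\Gamma_*=(16/\theta)\,\Xi\log^3N$. If $\Gamma_*>\Gamma(T)$, we are done. Otherwise, choose $s$ for which the braces in (5) are at most $2\Xi$. Then $1/s+1/\lambda_+\le2\Xi$ and $Ns\le C\Xi$. Hence $1/N\le s\le C/\log^3N\le s_0$, and $\mathcal L\le2\log N$ for all $h\le1/s$.

Let $h_*$ be the largest multiple of $T$ not exceeding $\theta/(2s\log N)$. By Lemma 1 and the inequality $1+h_*^2\lambda\ge h_*^2(s^2+\lambda)$,
$$\Gamma(h_*)\le\frac{C}{sh_*}\sum_i\frac s{s^2+\lambda_i}\le C\,\Xi\log N.$$
Take the largest multiple $h\le h_*$ of $T$ with $\Gamma(h)\ge\Gamma_*$. It exists because $\Gamma(T)$ does not depend on $s$. By Lemma 1 and the last display, $\Gamma(h)\le C\Gamma_*$. All three conditions in (11) hold for this choice. ∎

## IV. Decentralized Alternation Of Two Neighboring Leaders

The rules of Theorem 1 may move the leadership across the whole graph. On well-connected graphs, two neighbors and a timer suffice. Only the length of the tenure has to be computed in advance.

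**Theorem 2.** *Let $l\ne l'$ be two agents such that the smallest eigenvalues of $M_l$ and $M_{l'}$ are at least $a/N$. There is $t_*\in T\mathbb N$ such that alternating $l$ and $l'$ every $t_*$ time units gives*
$$\|z(t)\|^2\le C\exp\Big(-\frac{ct}{\sqrt N+1/\lambda_2}\Big)\|z(0)\|^2.$$
*Here the constants also depend on $a$.*

*Proof.* If $\lambda_2<2\Lambda/(N-1)$, a tenure of order $N\le C/\lambda_2$ contracts the energy by a fixed factor, by Property 2. We may therefore assume $\lambda_2\ge2\mu_1$. Primes refer to $l'$.

Since $\mu_1=\psi_1^TL\psi_1\ge\lambda_2(1-\beta_1^2/N)$, we have $\beta_1^2\ge N/2$. The unit vectors $y=L^{1/2}\psi_1/\sqrt{\mu_1}$ and $y'=L^{1/2}\psi_1'/\sqrt{\mu_1'}$ satisfy
$$|(L^{1/2}y)_l|=\sqrt{\mu_1}\,|\beta_1|\ge\sqrt{a/2},\qquad |(L^{1/2}y')_l|=\sqrt{\mu_1'}\,|\psi_1'(l)|\le C/\sqrt N.$$
Thus $\|y\pm y'\|\ge c$, and $|y^Ty'|\le1-\zeta$ for a constant $\zeta\in(0,1)$.

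The zeros of $\phi_1$ are at most $C\sqrt N$ apart, and $|\dot\phi_1|\le C/\sqrt N$. Given a large constant $B$, we can therefore choose $t_*\in T\mathbb N$ with
$$B/\lambda_2\le t_*\le B/\lambda_2+C\sqrt N,\qquad |\phi_1(t_*)|\le\zeta/4.$$
Let $K$ and $K'$ be the maps of the two tenures. The map $K$ preserves the plane spanned by $(y,0)$ and $(0,\psi_1)$. On this plane it is a contraction $U$ with $U_{22}=\phi_1(t_*)$. On the orthogonal complement its norm is at most $e^{-cB}$, because $\mu_2\ge\lambda_2$. The map $K'$ has the analogous splitting. Hence
$$\|K'KK'\|\le\|RUR\|+3e^{-cB},\qquad R=\operatorname{diag}(y^Ty',\ \psi_1^T\psi_1').$$

Let $u\in\mathbb R^2$ be a unit vector. If $|u_1|\ge\zeta/4$, then $\|Ru\|^2\le1-\zeta^3/16$. Otherwise the second coordinate of $URu$ is at most $\zeta/2$ in absolute value, and so $\|RURu\|\le1-\zeta/2$. Thus $\|RUR\|\le1-c$. For large $B$, three successive tenures $l',l,l'$ contract every state by a fixed factor. ∎

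**Corollary 1.** *On a family of bounded-degree graphs with $\lambda_2$ bounded away from zero, $\tau_{\rm opt}\asymp\tau_{\rm blind}\asymp\sqrt N$, with constants depending also on that bound. Any two neighbors attain this order by alternating.*

*Proof.* By Property 1, item 4, every agent has $1/\mu_1\le(N+1)/\lambda_2$. Apply Theorem 2 and Proposition 1. ∎

## V. Limits Of A Changing Leader

Proposition 1 does not explain the exponent $2/3$. For that we must bound the rate at which an arbitrary schedule can drain a band of oscillating modes. The following lemma shows that releasing a loaded leader always costs energy.

**Lemma 2.** *Split $[0,\tau]$, with $\tau\in T\mathbb N$, into maximal tenures. Let the $j$-th have leader $l_j$ and end at time $r_j$. Then $\sum_j(Lx(r_j))_{l_j}^2\le C\|z(0)\|^2$.*

*Proof.* Put $E=\|z(0)\|^2$ and $H=\int_0^\tau\sum_{i\ne l(t)}(Lx)_i^2\,dt$. By (2), $\int_0^\tau\|Lv\|^2\le CE$. Let $\Sigma$ be the sum of $(Lx)_i^2$ over all leader changes in $(0,\tau)$, counting both the incoming and the outgoing leader $i$.

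Each such agent is a follower during an adjacent period of length $T$. On that period,
$$\sup\,(Lx)_i^2\le C\int\big((Lx)_i^2+(Lv)_i^2\big).$$
Hence $\Sigma\le C(H+E)$.

Between elections,
$$\tfrac d{dt}(v^TLx)=v^TLv-\sum_{i\ne l}(Lx)_i\big((Lx)_i+(Lv)_i\big).$$
Electing $i$ changes $v^TLx$ by $-v_i(Lx)_i$, and the squares of the reset velocities sum to at most $E$. Integration and Cauchy–Schwarz give $H\le CE+C\sqrt{EH}+\sqrt{E\Sigma}$. Thus $H+\Sigma\le CE$. The remaining term, at time $\tau$, is at most $\Lambda E$. ∎

**Proposition 3.** *Let $0<\omega\le1$ and $\chi,B\ge1$. Let $\xi_1,\dots,\xi_n$ be orthonormal eigenvectors of $L$ with eigenvalues in $[\omega^2/B,\omega^2]$. Suppose that, for all $l$ and all $\rho\ge\omega$,*
$$\sum_{i=1}^n\xi_i(l)^2\le\chi\omega^3,\qquad [(\rho^2I+L)^{-2}]_{ll}\le B\Big(\frac1\rho+\frac{\chi\omega}{\rho^2}\Big).\tag{20}$$
*If one schedule brings the total energy of the $n$ trajectories starting from $(0,\xi_i)$ to at most $n/2$ at time $\tau\in T\mathbb N$, then*
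$$\tau\ge\frac c{\omega^2}\min\Big\{1,\ \frac n{\chi\sqrt{1+\log\chi}}\Big\}.$$
*Here the constants also depend on $B$.*

*Proof.* We may assume $\omega^2\tau\le1/10$. Treat the $n$ trajectories $z^{(i)}$ together, so that each scalar variable takes values in $\mathbb R^n$, with norm $|\cdot|$. The initial states are orthonormal and the flow is a contraction. By Bessel's inequality, every linear functional $\ell$ satisfies
$$|\ell(z(t))|\le\|\ell\|.\tag{21}$$

*Step 1: comparison with the leaderless flow.* Let $y^{(i)}(t)=e^{-tA^T}(0,\xi_i)$, whose norm is at most $e^{1/10}$ on $[0,\tau]$. The sum $\sum_i\langle y^{(i)},z^{(i)}\rangle$ starts at $n$ and ends below $4n/5$. Put $g_i(t)=b_{l(t)}^Ty^{(i)}(t)$. By (3),
$$\frac n5\le\Big|\int g\cdot dP\Big|.\tag{22}$$

Consider one maximal tenure, with leader $l$, and shift it to $[0,t]$. Put
$$\sigma=\max\{\omega,1/t\},\qquad \bar g=\sqrt{\chi\omega^3},\qquad G(r)=\int_0^rg.$$
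Each $y^{(i)}$ is a single oscillator of frequency comparable to $\omega$, so
$$|g|\le C\bar g,\qquad|\dot g|\le C\omega\bar g,\qquad|G|\le C\bar g/\sigma.$$

In (4), let $P^>$ and $f^>$ be the parts of $P$ and $(Lx)_l$ that come from modes with $\mu_k>\sigma^2$. Put $f^<=(Lx)_l-f^>$. Then $\dot P=\dot P^>+f^<+\dot f^<$, and integration by parts gives
$$\int_0^tg\cdot\dot P=\big[g\cdot P^>\big]_0^t-\int_0^t\dot g\cdot P^>+G(t)\cdot f^<(t)+\int_0^t(g-G)\cdot\dot f^<.$$
Including its initial reset, the tenure therefore contributes to (22) at most
$$C\bar g\,\big(|v_l(0)|+\sigma^{-1}|(Lx(t))_l|+X\big),\tag{23}$$
where
$$X=\sup|P^>|+\omega\int_0^t|P^>|+\frac{|f^>(t)|}\sigma+\frac1\sigma\int_0^t|\dot f^<|.$$

Put $\sigma_*=\chi\omega$. Let $X_1$ and $X_2$ be the same expression as $X$, restricted to the modes with $\mu_k\le\sigma_*^2$ and $\mu_k>\sigma_*^2$, respectively. Then $X\le X_1+X_2$. Property 1 and (20) give
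$$\sum_k\beta_k^2\min\{1,\mu_k^2/\rho^4\}\le C(\rho^{-1}+\sigma_*\rho^{-2})\qquad(\rho\ge\omega).\tag{24}$$

*Step 2: modes with $\mu_k\le\sigma_*^2$.* All sums in this step run over these modes. From (24),
$$\sum_{\mu_k>\sigma^2}\beta_k^2\le\frac{C\sigma_*}{\sigma^2},\qquad \sum_{\mu_k>\sigma^2}\beta_k^2\mu_k\le C\sigma_*(1+\log\chi),\qquad \sum_{\mu_k\le\sigma^2}\beta_k^2\mu_k^2\le C\sigma_*\sigma^2.$$
The first two sums are empty unless $\sigma<\sigma_*$. The second bound uses dyadic ranges, and the third uses $\rho=\min\{\sigma,\sigma_*\}$. By (21), the three sums bound the restrictions of $|P^>|^2$, $|f^>|^2$ and $|\dot f^<|^2$. Since $1/\sigma\le t$ and $\omega\le\sigma$,
$$X_1\le Ct\sqrt{\sigma_*(1+\log\chi)}.$$

*Step 3: modes with $\mu_k>\sigma_*^2$.* All sums now run over these modes. From (24),
$$\sum_{\mu_k>\sigma^2}\beta_k^2\le C/\sigma,\qquad\sum_{\mu_k\le\sigma^2}\beta_k^2\mu_k\le C\sigma.$$
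Let $\delta_k=2\mu_k\int_0^t|\dot a_k|^2$ be the energy that mode $k$ loses during the tenure, and let $\delta=\sum_k\delta_k$. If $\mu_k>\sigma^2$, then $t\ge\mu_k^{-1/2}$, and Property 2 gives $\sup E_k\le C\delta_k(1+\sigma/\mu_k)$. By Cauchy–Schwarz and $\sum_k\beta_k^2\mu_k\le\Lambda$, the restricted quantities satisfy
$$\sup|P^>|^2\le C\delta\!\sum_{\mu_k>\sigma^2}\!\beta_k^2\Big(1+\frac\sigma{\mu_k}\Big)\le\frac{C\delta}{\sigma^2},\qquad |f^>(t)|^2\le C\delta\!\sum_{\mu_k>\sigma^2}\!\beta_k^2(\mu_k+\sigma)\le C\delta,$$
$$\Big(\int_0^t|P^>|\Big)^2\le t\delta\!\sum_{\mu_k>\sigma^2}\!\frac{\beta_k^2}{\mu_k}\le\frac{Ct\delta}{\sigma^3},\qquad \Big(\int_0^t|\dot f^<|\Big)^2\le t\delta\!\sum_{\mu_k\le\sigma^2}\!\beta_k^2\mu_k\le Ct\delta\sigma.$$
Since $\sigma^{-2}\le t/\omega$ and $\omega\le\sigma$, we obtain $X_2\le C\sqrt{t\delta/\omega}$.

*Step 4: summation.* Over all tenures, the quantities $\delta+|v_l(0)|^2+|(Lx(t))_l|^2$ sum to at most $Cn$, by (2) and Lemma 2. The lengths $t$ sum to $\tau$. Inserting (23) into (22) and applying Cauchy–Schwarz,
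$$n\le C\chi\omega^2\tau\sqrt{1+\log\chi}+C\sqrt{n\chi\omega^2\tau}.$$
Hence $\chi\omega^2\tau\sqrt{1+\log\chi}\ge cn$. ∎

## VI. Scaling Laws And Examples

Let $\mathcal G$ now be vertex-transitive, with diameter $D$. Let $\operatorname{vol}(r)$ be the size of a ball of radius $r$, and let $n(\sigma)$ be the number of eigenvalues of $L$ in $[0,\sigma^2]$. We recall a result on volume growth.

**Theorem 3** (Tessera and Tointon [12, Corollary 1.5]). *For each $k\in\mathbb N$ there is $C_k$ with the following property. If a locally finite vertex-transitive graph satisfies $\operatorname{vol}(r)\le r^{k+1}/C_k$ for some integer $r\ge C_k$, then $\operatorname{vol}(R)\le C_k(R/r)^k\operatorname{vol}(r)$ for all integers $R\ge r$.*

Consequently, for fixed $k$ and all real $0<r\le R$,
$$\operatorname{vol}(r)\ge c\min\{r^{k+1},\ (r/R)^k\operatorname{vol}(R)\}.\tag{25}$$
Taking $k=4$ gives
$$\operatorname{vol}(R)\le C(R/r)^4\operatorname{vol}(r)\qquad(R\ge r\ge N^{1/5}).\tag{26}$$

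The next lemma collects standard links between volume and spectrum. Its first part is the spectral embedding argument of Lyons and Oveis Gharan [13].

**Lemma 3.** *There are constants $c_3>0$ and $C_3\ge\max\{1,c_3\}$ such that:*

1. $n(\sigma)\le4N/\operatorname{vol}(c_3/\sigma)$ *for all $\sigma>0$, and* $\lambda_2\ge c_3^2/D^2$;
2. $n(C_3/r)\ge N/\operatorname{vol}(5r)$ *for all* $r\ge N^{1/5}$.

*Proof.* Let $Q\ne0$ be a spectral projector of $L$ on eigenvalues at most $\sigma^2$. By transitivity its diagonal entries all equal some $\pi$. The sum of $\kappa\|Qe_i-Qe_j\|^2$ over all edges is $\operatorname{tr}(LQ)\le\sigma^2N\pi$. By transitivity again, each edge has $\|Qe_i-Qe_j\|^2\le2\sigma^2\pi/\kappa$.

Put $c_3=\sqrt{\kappa/2}$. If $i$ and $j$ are within distance $c_3/\sigma$, then $\|Qe_i-Qe_j\|^2\le\pi$, that is, $Q_{ij}\ge\pi/2$. Since $\sum_jQ_{ij}^2=\pi$, the first claim follows. The projector on the eigenspace of $\lambda_2$ has zero row sums, which gives the second.

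For item 2, take a maximal set of vertices with mutual distances above $5r$. It has at least $N/\operatorname{vol}(5r)$ elements $o$. The functions $(2r-\operatorname{dist}(o,\cdot))_+$ have disjoint, nonadjacent supports. By (26), their Rayleigh quotients are at most $C/r^2$. The min-max principle completes the proof. ∎

**Theorem 4.** *Let $\mathcal G$ be a connected vertex-transitive graph of degree at most $\Delta$, and put*
$$\Psi=\sqrt N+D+\min\{D^2,N^{2/3}\}.$$

1. *We have $\tau_{\rm fix}\ge c(N+D^2)$ and $\tau_{\rm opt}\ge c(\sqrt N+D)$. Moreover,*
$$\frac{c\,\Psi}{\sqrt{\log N}}\ \le\ \tau_{\rm blind}\ \le\ C\,\Psi\log^4N.$$
2. *If $D\le a_0N^{1/3}$, then $\tau_{\rm opt}\asymp\tau_{\rm blind}\asymp\sqrt N+D^2$, with constants depending also on $a_0$. Any two neighbors attain this order by alternating.*

*Proof.* *Upper bounds.* Lemma 3 and (25) with $R=D$ give
$$n(\sigma)\le C\big(1+N\sigma^{k+1}+(D\sigma)^k\big)\qquad(k=1,2).\tag{27}$$
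For $1/N\le s\le1$, summing the case $k=1$ over dyadic ranges gives
$$\sum_i\frac s{s^2+\lambda_i}\le C\Big(\frac1s+D+Ns\log N\Big).$$
If $D\ge N^{1/3}$, take $s=N^{-1/3}$ and use $\lambda_+(s)\ge s^2$. Otherwise take $s=N^{-1/2}$ and use $\lambda_+(s)\ge\lambda_2\ge c/D^2$. In both cases $\Xi\le C\Psi\log N$, and Theorem 1 gives the upper bound in item 1.

If $D\le a_0N^{1/3}$, the case $k=2$ of (27) gives $\operatorname{tr}L^+\le C(N+D^2\log N)\le CN$. By transitivity, $NL^+_{ll}=\operatorname{tr}L^+\ge1/\lambda_2$. Property 1 then gives $\mu_1\ge c/N$ for every agent, and Theorem 2 gives the upper bound in item 2.

*Lower bounds.* If $D<N^{1/4}$, all of them follow from Proposition 1. Assume $D\ge N^{1/4}$. Lemma 3 with $r=D/6$ gives $n(6C_3/D)>1$, so $\lambda_2\le C/D^2$. The first two bounds in item 1 then follow from Proposition 1.

Put $r=\min\{D,N^{1/3}\}/100$ and $\omega=C_3/r$, so that $N^{-1/3}\le\omega\le1$. Placing eight disjoint balls along a geodesic shows that $\operatorname{vol}(100r)\ge8\operatorname{vol}(5r)$. Let $\chi$ be the number of eigenvalues with $c_3/(100r)<\sqrt{\lambda_i}\le\omega$. By Lemma 3,
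$$\chi\ge\frac N{\operatorname{vol}(5r)}-\frac{4N}{\operatorname{vol}(100r)}\ge\frac N{2\operatorname{vol}(5r)}.$$
In particular $\chi\ge1$.

We verify (20) for the corresponding eigenvectors. By transitivity, $\sum_i\xi_i(l)^2=\chi/N\le\chi\omega^3$. For $\rho\ge\omega$, Lemma 3 and (25), with $k=2$ and $R=5r$, give
$$\frac{n(\rho)}N\le C\Big(\rho^3+\frac{\rho^2}{\omega^2\operatorname{vol}(5r)}\Big)\le C(\rho^3+\chi\omega\rho^2).$$
Also $[(\rho^2I+L)^{-2}]_{ll}=N^{-1}\sum_i(\rho^2+\lambda_i)^{-2}$. A dyadic summation now proves (20) with a constant $B$.

At time $\tau_{\rm blind}$, the expected total energy of the $\chi$ trajectories is at most $\chi/2$. Some deterministic schedule therefore achieves this value. Proposition 3 with $n=\chi\le N$ gives
$$\tau_{\rm blind}\ge c\,\min\{D^2,N^{2/3}\}/\sqrt{\log N},$$
which completes item 1.

If $D\le a_0N^{1/3}$, then $\omega\asymp1/D$. Lemma 3 and (26) give $\chi\le n(\omega)\le C$. Proposition 3, applied to a single eigenvector of the band, yields $\tau_{\rm opt}\ge cD^2$. ∎

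On a vertex-transitive graph all $t_l$ and all $m_l$ coincide. The random rule then simply elects a uniformly random agent at regular intervals. Table I lists the consequences for the usual test graphs, where the tori have equal sides.

**Table I. Halving times.**

| Graph | Constant leader | Best changing leader | Lower bound covers |
|---|---|---|---|
| Line or ring | $\Omega(N^2)$ | $\Theta(N)$ | all rules |
| Two-dimensional torus | $\Omega(N)$ | $N^{2/3}$, up to logarithms | state-independent schedules |
| Three-dimensional torus | $\Omega(N)$ | $\Theta(N^{2/3})$ | all rules |
| Torus of fixed dimension $\ge4$ | $\Omega(N)$ | $\Theta(\sqrt N)$ | all rules |
| Bounded-degree expander | $\Omega(N)$ | $\Theta(\sqrt N)$ | all rules |

The first row follows from Proposition 1 and Theorem 1, the last from Corollary 1, and the others from Theorem 4.

## VII. Conclusions And Future Works

For the second-order law (1), changing the leader can change the exponent with which the convergence time grows. On every connected graph of bounded degree, the halving time can be made $O(N)$. On vertex-transitive graphs, the optimum over state-independent schedules is determined by the size and the diameter, up to logarithmic factors.

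Several questions remain open. When $N^{1/3}\ll D\ll N^{2/3}$, which includes the two-dimensional torus, we have not shown that state feedback cannot beat $N^{2/3}$. In that range our lower bound for arbitrary rules is only $\sqrt N+D$. The logarithmic factors have not been optimized. It would also be useful to attain Theorem 1 with hand-offs between neighbors only, and to treat time-varying graphs and leaders with bounded acceleration.
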